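# A Short Proof that Stationary Coordination Profiles Are Simple Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially structured coordination games can be modeled by a nonlinear nonlocal diffusion equation in which strategies attract each other within a fixed radius of recognition. McAlister, Fefferman, and Mengesha showed that bounded stationary solutions on a bounded domain are simple functions, for two classes of interaction kernels. Kernels in the first class are symmetric, and are $L^1$-continuous and positive near the diagonal up to the boundary. Kernels in the second class are bounded below by a positive constant, and for these the values are separated by at least the radius of recognition. We prove both results with one short argument. It uses no induction over the values and no symmetry of the recognition function. Three counterexamples show that the first result fails under weaker readings of its hypotheses.

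## 1 Introduction

Neighbors who benefit from acting alike tend to adjust toward one another. It is natural to ask whether this adjustment can sustain a gradual change of behavior across space, or whether a population at rest must split into distinct groups. McAlister, Fefferman, and Mengesha [1] study this question through the equation $u_t=g[u]$, where

$$g[u](x)=\int_\Omega K(x,y)\,\rho'(u(x)-u(y))\,dy.$$

Here $u(x)$ is the strategy of player $x$, the kernel $K$ measures how strongly two players interact, and the recognition function $\rho$ gives the payoff of an encounter. Their answer is the characterization of stationary solutions in [1, Theorems 7.2 and 7.3], which we regard as the main result of that paper. Under the hypotheses recalled in Section 2.2, a bounded solution of $g[u]=0$ takes finitely many values, up to a null set.

Those two theorems are proved separately in [1]. Each proof isolates the highest band of strategies, removes it, repeats on what is left, and shows that this process ends. We replace both iterations with one observation: *a player who pulls someone up is being pulled down*. Among the players who are pulled down, those with the highest strategies therefore have almost nobody to pull them up, and they cannot be at rest. A single essential supremum, taken over these players only, shows that almost nobody is pulled at all. Both theorems follow in a few lines.

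Section 2 reviews earlier work and fixes the hypotheses. Section 3 states the results, gives the counterexamples, and compares the proofs, and Section 4 concludes. The complete proof is in Appendix A and uses only elementary measure theory.

## 2 Model setup

### 2.1 Background

Clustered equilibria are familiar in bounded-confidence opinion dynamics. Blondel, Hendrickx, and Tsitsiklis characterized the fixed points of Krause's model for a continuum of agents [2] and studied a continuous-time version [3]. Gómez-Serrano, Graham, and Le Boudec [4] proved clustering in a related kinetic model. Hendrickx and Olshevsky [5] allowed symmetric weights that depend on the agents' identities.

The standard tool in this literature is the dissipation of variance, which also appears in [1, Lemma 3.9]. If $K$ is symmetric and $\rho$ is even, then

$$2\int_\Omega u\,g[u]\,dx=\iint_{\Omega\times\Omega}K(x,y)\,\rho'(u(x)-u(y))\,(u(x)-u(y))\,dy\,dx. \tag{1}$$

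For attractive interactions the integrand has one sign, so it vanishes at a stationary solution. This settles that special case quickly. However, neither theorem of [1] assumes that $\rho$ is even, and the second does not assume that $K$ is symmetric. Identity (1) is then unavailable.

Our argument draws on three earlier ideas.

- Examining the equation near a supremum is the method of [1] and of nonlocal maximum principles such as that of Shankar and Hartland [6].
- Replacing symmetry by reciprocity of influence is familiar for finitely many agents, as in Hendrickx and Tsitsiklis [7].
- Passing from vanishing interactions to separated values is standard [2, 4].

What we add is the choice of the set over which the supremum is taken, which removes the iteration.

### 2.2 Hypotheses

Let $\Omega\subset\mathbb R^n$ be a bounded domain. We write $|S|$ for Lebesgue measure and $z_\pm=\max(\pm z,0)$. The kernel $K$ is measurable and nonnegative, with

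$$C:=\sup_{x\in\Omega}\int_\Omega K(x,y)\,dy<\infty.$$

The derivative $\rho'$ is locally Lipschitz. For some radius of recognition $a\in(0,\infty]$, it satisfies

$$z\rho'(z)<0\quad\text{if }0<|z|<a,\qquad\rho'(z)=0\quad\text{otherwise}. \tag{2}$$

These assumptions hold throughout. The two classes of kernels are as follows.

- **(K1)** $K\in C^0_b(\overline\Omega;L^1(\Omega))$ is symmetric. There is a $\delta>0$ such that, for every $x\in\overline\Omega$, $K(x,\cdot)>0$ almost everywhere in $B_\delta(x)\cap\Omega$.
- **(K2)** $K\ge\lambda$ on $\Omega\times\Omega$ for some $\lambda>0$.

In [1, Theorem 7.2], the last condition of (K1) is written as $B_\delta(x)\subset\operatorname{supp}K(x,\cdot)$ for all $x$. The proof there treats the support as the set where the kernel is positive, and works at points of $\overline\Omega$. Condition (K1) makes both conventions explicit. Examples 1 and 3 show that the theorem is false without either one.

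## 3 Stationary solutions

### 3.1 The characterization

We begin with two lemmas. The first lets us treat both classes of kernels together.

**Lemma 3.1 (Patches).** *Under (K1) or (K2), $\Omega$ is a union of finitely many open sets $Q_1,\dots,Q_\ell$, called patches, with the following properties. For each patch $Q$, $K>0$ almost everywhere on $Q\times Q$, and*

$$\inf_{x\in Q}\int_S K(x,y)\,dy>0\qquad\text{whenever }S\subset Q\text{ and }|S|>0. \tag{3}$$

*Under (K1), $\ell$ depends only on $\Omega$ and $\delta$. Under (K2), we may take $\ell=1$.*

The second lemma is the main step. It says that a bounded profile can never be held in place by opposing pulls.

**Lemma 3.2 (All pulls vanish).** *Assume (K1) or (K2). If $u\in L^\infty(\Omega)$ and $g[u]\ge0$ almost everywhere, then*

$$K(x,y)\,\rho'(u(x)-u(y))=0\qquad\text{for almost every }(x,y)\in\Omega\times\Omega.$$

Counting values patch by patch gives the characterization.

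**Theorem 3.3 (Finitely many strategies).** *Assume (K1) or (K2), and let $u\in L^\infty(\Omega)$ satisfy $g[u]=0$ almost everywhere. Put $R=\operatorname{ess\,sup}u-\operatorname{ess\,inf}u$. There are distinct numbers $c_1,\dots,c_m$ and a measurable partition $S_1,\dots,S_m$ of $\Omega$ such that*

$$u=\sum_{k=1}^m c_k\chi_{S_k}\quad\text{almost everywhere},\qquad m\le\ell\,(\lfloor R/a\rfloor+1).$$

*Under (K2), we also have $|c_j-c_k|\ge a$ for all $j\ne k$.*

The case (K1) is [1, Theorem 7.2], and the case (K2) contains [1, Theorem 7.3]. We also recover [1, Corollaries 7.4 and 7.5].

**Corollary 3.4.** *In Theorem 3.3, if $a=\infty$ or if $u$ is continuous, then $u$ is constant almost everywhere.*

These four statements are proved in Appendix A.

### 3.2 Counterexamples under weaker hypotheses

The following examples are not used in the proof. They explain the wording of (K1). Each kernel belongs to $C_b^0(\overline\Omega;L^1(\Omega))$ and satisfies $\inf_x\|K(x,\cdot)\|_{L^1}>0$, a further hypothesis listed in [1, Theorem 7.2].

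First, positivity cannot be replaced by a condition on the closed support.

**Example 1.** Let $\Omega=(0,1)$ and $a<\infty$. Let $E\subset\Omega$ be compact and nowhere dense, with $|E|>0$. Set

$$K(x,y)=\operatorname{dist}(x,E)+\operatorname{dist}(y,E),\qquad u(x)=(a+x)\chi_E(x).$$

The kernel is symmetric, and every $K(x,\cdot)$ has closed support $\overline\Omega$. On $E\times E$ we have $K=0$, and for all other pairs $\rho'(u(x)-u(y))=0$. Thus $g[u]=0$, but $u$ is not simple.

Second, symmetry cannot simply be deleted from (K1). It is assumed in the main text of [1], though it is omitted when the theorem is restated in the appendix there.

**Example 2.** Let $\Omega=(0,5)$ and $a=6$, and put $A=(0,1]$, $E=[2,3]$, $B=[4,5)$. Set $u=0$ on $A$, $u(x)=x$ on $E$, $u=5$ on $B$, and $u=20$ elsewhere. For $x\in E$ define

$$h(x)=\int_E(1-|x-y|)\,\rho'(x-y)\,dy,\qquad\alpha(x)=\frac{h(x)_+}{|\rho'(x)|},\qquad\beta(x)=\frac{h(x)_-}{\rho'(x-5)}.$$

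Extend $\alpha$ and $\beta$ to nonnegative continuous functions on $\overline\Omega$ that vanish on $A\cup B$. The kernel

$$K(x,y)=(1-|x-y|)_++\alpha(x)\chi_A(y)+\beta(x)\chi_B(y)$$

satisfies all of (K1) except symmetry. On $E$ we have $g[u]=h-h_++h_-=0$. For $x\notin E$ the integrand of $g[u](x)$ vanishes. So $u$ is stationary but not simple.

Third, positivity is needed at boundary points too. The discussion preceding [1, Theorem 7.2] asks for it only when $x\in\Omega$, and for general $\rho$ this is not enough.

**Example 3.** Let $\Omega=(-1,1)$ and $a=1$. For $0<d<1$ set $\rho'(-d)=p(d)$ and $\rho'(d)=-q(d)$, where

$$q(d)=d(1-d),\qquad p(d)=d(1-d)\,32^{\cos(\pi\log_2d)}.$$

Both functions have bounded derivatives and tend to zero at the endpoints. Extended by zero, $\rho'$ is therefore Lipschitz and satisfies (2). Define $v_k\in(-\frac16,\frac13)$ for $k\in\mathbb Z$ by

$$v_0=0,\qquad v_{k+1}-v_k=\begin{cases}4^{-k-1},&k\ge0,\\2\cdot4^{k-1},&k<0.\end{cases}$$

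Let $I_k$ be the closed interval with center $\operatorname{sgn}(k)(1-2^{-|k|})$ and length $2^{-|k|}/10$. These intervals are disjoint, and their union $E$ is relatively closed in $\Omega$. Put $u=v_k$ on $I_k$ and $u=2$ off $E$. This profile is bounded and not simple. We construct a kernel for which it is stationary.

Choose continuous functions $\phi_k:\overline\Omega\to[0,1/|I_k|]$ equal to $1/|I_k|$ on $I_k$ and to zero on $E\setminus I_k$. Write

$$\Phi_{i,j}(x,y)=\phi_i(x)\phi_j(y)+\phi_j(x)\phi_i(y).$$

Fix $i<j$. List $\mathbb Z\setminus(i,j)$ in increasing order as $(k_r)_{r\in\mathbb Z}$, with $k_0=i$ and $k_1=j$. Put $e_r=v_{k_{r+1}}-v_{k_r}$, and define positive weights by

$$w_0=1,\qquad w_r\,p(e_r)=w_{r-1}\,q(e_{r-1}).$$

Then $w_r/w_{r-1}\to1/8$ as $r\to+\infty$, and $w_{r-1}/w_r\to1/8$ as $r\to-\infty$. Since $\|\Phi_{k_r,k_{r+1}}\|_\infty=O(4^{|r|})$, the series

$$K_{i,j}=\sum_{r\in\mathbb Z}w_r\,\Phi_{k_r,k_{r+1}}$$

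converges uniformly. Its sum is positive on $I_i\times I_j$. With this kernel, on $I_{k_r}$ we have

$$g[u]=\frac{w_r\,p(e_r)-w_{r-1}\,q(e_{r-1})}{|I_{k_r}|}=0,$$

and at all other points the integrand of $g[u]$ vanishes.

The integrand also vanishes for the kernels $K_{i,i}:=\Phi_{i,i}$ and $\operatorname{dist}(x,E)+\operatorname{dist}(y,E)$. Because $g[u]$ is linear in the kernel, $u$ is stationary for

$$K(x,y)=\operatorname{dist}(x,E)+\operatorname{dist}(y,E)+\sum_{i\le j}2^{-|i|-|j|}\,\frac{K_{i,j}(x,y)}{\|K_{i,j}\|_\infty}.$$

This kernel is symmetric, continuous on $\overline\Omega\times\overline\Omega$, and positive at every point of $\Omega\times\Omega$.

### 3.3 Further remarks

**Comparison of the proofs.** An argument that removes bands one at a time must identify each band, check that the equation survives its removal, and prove that the process exhausts $\Omega$ in finitely many steps. Lemma 3.2 needs none of these steps. All players who feel no downward pull are discarded at once, before anything is known about their strategies.

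**The role of evenness.** If $\rho$ is even and $K$ is symmetric, identity (1) gives the conclusion of Lemma 3.2 for stationary solutions without using (3). Example 3 shows that this conclusion can fail for general $\rho$, even with a continuous, symmetric, positive kernel. A proof of the full theorem must therefore use some uniformity in $K$. Ours uses (3) exactly once.

## 4 Conclusion

For kernels satisfying (K1) or (K2), the finiteness of bounded stationary profiles comes from two facts. Influence is reciprocal in direction, even when it is unequal in strength. Also, every group of positive measure within a patch is felt uniformly across that patch. Together these facts force almost every pairwise pull to vanish, so the strategies used within a patch either coincide or differ by at least the radius of recognition. The argument concerns stationary solutions only, and we make no claim about the convergence of time-dependent solutions.

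## Appendix A. Proofs of the main results

**Proof of Lemma 3.1.** Under (K2), take $Q=\Omega$. The integral in (3) is at least $\lambda|S|$.

Under (K1), cover $\Omega$ by finitely many sets $Q=\Omega\cap B_{\delta/3}(x_i)$. For every $x\in\overline Q$, $K(x,\cdot)>0$ almost everywhere on $Q$. Hence $x\mapsto\int_SK(x,y)\,dy$ is positive and continuous on the compact set $\overline Q$, which gives (3). ∎

**Proof of Lemma 3.2.** Define the pull of $y$ on $x$, the total downward pull on $x$, and the set of players who are pulled down:

$$F(x,y)=K(x,y)\,\rho'(u(x)-u(y)),\qquad N(x)=\int_\Omega F_-(x,y)\,dy,\qquad D=\{N>0\}.$$

Under either hypothesis, $K(x,y)>0$ if and only if $K(y,x)>0$. So by (2), $F(x,y)>0$ if and only if $F(y,x)<0$. Tonelli's theorem gives $F_-=0$ almost everywhere on $(\Omega\setminus D)\times\Omega$, and therefore

$$F_+=0\quad\text{almost everywhere on }\Omega\times(\Omega\setminus D). \tag{4}$$

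It now suffices to show that $|D|=0$.

Suppose that $|D|>0$, and let $M=\operatorname{ess\,sup}_Du$. Let $L>0$ be a Lipschitz constant for $\rho'$ on $[-2\|u\|_\infty,2\|u\|_\infty]$. By (2), $F_+(x,y)\le L\,K(x,y)\,(u(y)-u(x))_+$. Combining this with $g[u]\ge0$ and (4), we obtain

$$0<N(x)\le\int_DF_+(x,y)\,dy\le CL\,(M-u(x))\qquad\text{for almost every }x\in D. \tag{5}$$

In particular, $u<M$ almost everywhere on $D$.

Since there are finitely many patches, some patch $Q$ satisfies $\operatorname{ess\,sup}_{D\cap Q}u=M$. The set $\{y\in Q:M-a<u(y)<M\}$ then has positive measure. Hence so does

$$S=\{y\in Q:s\le u(y)\le t\}$$

for some $M-a<s<t<M$. Put $\varepsilon=(M-t)/2$. Let $c>0$ be the minimum of $-\rho'$ on $[\varepsilon,M-s]\subset(0,a)$, and let $\kappa>0$ be the infimum in (3).

If $x\in Q$ and $M-\varepsilon<u(x)\le M$, then $u(x)-u(y)\in[\varepsilon,M-s]$ for every $y\in S$, so $N(x)\ge c\kappa$. Together with (5), this gives

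$$M-u(x)\ge\min\Big\{\varepsilon,\frac{c\kappa}{CL}\Big\}>0\qquad\text{for almost every }x\in D\cap Q,$$

which contradicts the choice of $Q$. ∎

**Proof of Theorem 3.3.** Fix a patch $Q$. By Lemmas 3.1 and 3.2, $\rho'(u(x)-u(y))=0$ almost everywhere on $Q\times Q$. Suppose two points of the essential range of $u|_Q$ were at a distance in $(0,a)$. The preimages of small intervals around them would form a product set of positive measure on which $\rho'(u(x)-u(y))\ne0$, a contradiction.

Distinct points of this essential range are thus at least $a$ apart, so there are at most $\lfloor R/a\rfloor+1$ of them. Almost everywhere on $Q$, $u$ takes one of these values. Taking the union over the $\ell$ patches gives the representation and the bound on $m$. Under (K2) the only patch is $\Omega$, so all the values are at least $a$ apart. ∎

**Proof of Corollary 3.4.** If $a=\infty$, the preceding proof shows that $u$ is almost everywhere constant on each patch. The patches are open, so two that meet carry the same constant. Since $\Omega$ is connected, all the constants agree.

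If $u$ is continuous, the set $\{x:u(x)\notin\{c_1,\dots,c_m\}\}$ is open and null, hence empty. Then $u(\Omega)$ is finite and connected, so it is a single point. ∎
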